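# When Likelihood Is Not Enough: The Computational Price of Conservatism in Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline inverse reinforcement learning (IRL) fits a world model by maximum likelihood and then learns a reward and a policy in that model under an uncertainty penalty. Statistically, it is enough for the transition data to cover the expert. However, the methods that achieve this for general model classes optimize over all plausible models, and it has been unclear whether likelihood training can replace that step. We determine the cost of replacing it. Let $d$ be the description length of a model, and let $\ell$ be the logarithm of the horizon times the number of distinguishable one-step predictions. Our algorithm competes with any covered expert in the true environment using $\exp(O(\sqrt{d\ell}))$ samples and likelihood fits, whereas exhaustive search costs $e^d$. We prove a matching unconditional lower bound and identify the trade-off leading to it:
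$$\log(\text{samples})\cdot\log(\text{fits})=\Theta(d\ell).$$
Finally, we show that the barrier applies to all algorithms. For a world model consisting of one logistic unit with $D$ weights, the problem takes time $\exp(\widetilde\Theta(\sqrt D))$ under the exponential hardness of Learning With Errors, even when fitting, planning and online learning all take polynomial time. The results also hold for offline reinforcement learning with a known reward.

## 1 Introduction

Reinforcement learning (RL) needs a reward function and the freedom to experiment. In medicine and driving, neither may be available. Offline IRL works instead from expert demonstrations and a fixed collection of observed transitions. Its main difficulty is that a policy optimized in a learned model can exploit errors in regions that the data never reached.

The standard remedy is to train several models by maximum likelihood and to penalize their uncertainty [2, 3]. Zeng, Li, Garcia and Hong [1] built an offline IRL framework on this remedy. For tabular models, they show that coverage of the expert suffices to nearly maximize the likelihood attainable inside the learned model. Their analysis allows any bounded penalty, including zero, so it does not say which penalty makes the policy good in the real environment.

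Existing theory answers that question in two ways. One assumes a penalty that bounds the model error at every point [2, 4], which is available only for special classes. The other optimizes against the worst model consistent with the data [5, 7]. This works for every class, but it is not a supervised learning problem, and practical versions approximate it heuristically [6, 7]. We therefore ask: *if world models can be fitted and planned in, how much more computation is needed to compete with an expert whom the data cover?*

**Our Contributions.** We answer this question with upper and lower bounds that match up to constants in the exponent. The algorithm keeps the architecture of [1] but trains the ensemble differently. Each member is fitted to the real data together with invented outcomes at $m$ points that the current policy visits. If the invented outcomes happen to be right, the member exposes an $e^{-O(d/m)}$ fraction of the true model error, even when $m$ is much smaller than $d$.

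- We give an algorithm for general model classes that uses only likelihood maximization and entropy-regularized planning. It needs $e^{O(d/m)}$ times the samples of the inefficient method of [5], and $e^{O(d/m+m\ell)}$ fits (Theorem 1). To our knowledge, this is the first bound subexponential in $d$ for general classes under single-policy coverage.

- We prove that this trade-off is optimal for every algorithm that accesses the class through likelihood maximization (Theorem 2 and Corollary 2). In particular, polynomially many samples and polynomially many fits never suffice in general.

- We prove a computational separation between prediction and conservatism. For a single logistic unit, our running time is optimal among all algorithms, up to a logarithmic factor in the exponent, under a standard lattice assumption (Theorem 3). For binary outcomes, we also characterize the classes that admit polynomial time (Theorem 4).

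The idea of guessing a few hidden examples comes from algorithms for intersections of halfspaces [9, 10], and our lattice encoding follows Klivans and Sherstov [11]. Appendix A discusses these and other related work.

## 2 Preliminaries and problem formulation

**Markov decision process.** We consider horizon $H$, a standard Borel state space, $A\ge2$ actions, and an initial distribution $\eta$ that the learner can sample. A transition from $(s,a)$ has three stages:

1. A known map computes an *input* $x=\psi(s,a)\in\mathcal X$.
2. An *outcome* $y\in\mathcal Y$ is drawn from an unknown conditional density $f^*(\cdot|x)$.
3. The next state is drawn from a known kernel given $(s,a,y)$.

Taking $x=(s,a)$ and $y=s'$ gives an arbitrary MDP. Steps that ignore the outcome may use a *null input*, on which all models agree. We write $f(x)$ for the law $f(\cdot|x)$.

Policies may be randomized and history dependent. Let $\mathbb P_f^\pi$ and $\mathbb E_f^\pi$ refer to trajectories of $\pi$ under the model $f$. Let $\mu_f^\pi$ be the law of the input at a uniformly random step.

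**Inverse reinforcement learning.** Rewards are $r(s,a;\theta)=\theta^\top\phi(s,a)$. The parameter lies in a compact subset $\Theta$ of the Euclidean unit ball, over which linear functions can be maximized. We normalize $\Phi=\sum_{t\le H}\phi(s_t,a_t)$ so that $\|\Phi\|\le1$ for all possible outcomes, and we write $J_f(\pi;\theta)=\mathbb E_f^\pi[\theta^\top\Phi]$.

**Problem formulation.** The learner receives $N$ independent trajectories of an expert $\pi^{\rm E}$. It also receives a set $\mathcal D$ of $n$ independent transitions $(x,y)$ with $x\sim\nu$ and $y\sim f^*(x)$. The distribution $\nu$ is unknown.

**Assumption 1 (Realizability and coverage).** The model $f^*$ belongs to a class $\mathcal F$, and $\mu_{f^*}^{\pi^{\rm E}}\le C\nu$.

Given $\varepsilon,\delta\in(0,1)$, the goal is to output, with probability at least $1-\delta$, a policy satisfying
$$\mathrm{Gap}(\hat\pi):=\max_{\theta\in\Theta}\big[J_{f^*}(\pi^{\rm E};\theta)-J_{f^*}(\hat\pi;\theta)\big]\le\varepsilon. \tag{1}$$
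*Offline RL* is the variant in which $\Theta$ is a single point and there are no demonstrations.

We use the two subroutines on which [1] is built.

- $\mathsf{Fit}(\mathcal D')$ returns a model $f\in\mathcal F$ whose loss $L_{\mathcal D'}(f)=-\sum_{(x,y)\in\mathcal D'}\log f(y|x)$ is within $1$ of the infimum. Returned models can be sampled and evaluated, and Hellinger distances between their predictions can be computed.
- $\mathsf{Plan}(f,c,\xi)$ returns a policy that maximizes $\mathbb E_f^\pi\sum_t[c(s_t,a_t)-\log\pi(a_t|\text{history})]$ to within $\xi$.

Two remarks are in order. First, (1) is measured in the true environment, and the expert need not be optimal for any reward. Second, planning is provided as a subroutine so that we can isolate the cost of conservatism. Planning is easy in all our hard instances.

## 3 The world model and statistical guarantee

In this section, we show how likelihood training can detect model error at inputs where no outcomes were observed.

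Let $h^2(p,p')=1-\int\sqrt{pp'}$ be the squared Hellinger distance. Recall that $h$ is a metric and that $h^2\le\mathrm{TV}\le\sqrt2\,h$. For a distribution $q$ on inputs, define
$$\Delta_q(f,g)=\mathbb E_{x\sim q}\,h^2(f(x),g(x)).$$

**Assumption 2 (Complexity).** For every $\alpha>0$, the following hold with known $\mathsf d(\alpha)$ and $\mathsf M(\alpha)$.

(a) There is an *$\alpha$-cover* of at most $e^{\mathsf d(\alpha)}$ conditional densities such that every $f\in\mathcal F$ satisfies $f\le e^\alpha g$ pointwise for some member $g$.

(b) The learner has a *menu* of $\mathsf M(\alpha)$ samplable distributions on $\mathcal Y$ such that every prediction $f(x)$ is within total variation $\alpha$ of one of them.

The cover is used only in the analysis. Note that $f\le e^\alpha g$ implies $h^2(f(x),g(x))\le\alpha$ for all $x$. For finite classes, we can take $\mathsf d=\log|\mathcal F|$. For deterministic models, we can take $\mathsf M=|\mathcal Y|$. For binary outcomes, a grid gives $\mathsf M(\alpha)=\lceil1/\alpha\rceil+1$.

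Fix an integer $m\ge1$, which controls the trade-off between data and computation. Set
$$\varepsilon_0=\frac\varepsilon7,\qquad \zeta=\frac{\varepsilon_0^2}{20H},\qquad \alpha=\frac\zeta{72},\qquad d=\mathsf d(\alpha),\qquad \rho=e^{-(d+1)/m},$$
$$\Gamma=2\,\mathsf d\Big(\frac1{mn}\Big)+2\log\frac8\delta+3,\qquad w=\Big\lceil\frac{3\Gamma}\alpha\Big\rceil,\qquad M=\mathsf M\Big(\frac1{8mw}\Big).$$

We start from a standard likelihood inequality [16].

**Lemma 1.** *Let $\mathcal D'$ consist of at most $mn$ independent pairs with $x_i\sim\nu_i$ and $y_i\sim f^*(x_i)$. With probability at least $1-\delta/8$,*
$$L_{\mathcal D'}(f)-L_{\mathcal D'}(f^*)\ge\sum_i\Delta_{\nu_i}(f,f^*)-\Gamma\qquad\text{for all }f\in\mathcal F. \tag{2}$$

The proof is in Appendix C. Our world model is $\hat f=\mathsf{Fit}(\mathcal D)$. Call $f\in\mathcal F$ *plausible* if $L_{\mathcal D}(f)\le L_{\mathcal D}(\hat f)+3\Gamma$. When (2) holds for $\mathcal D$, every plausible $f$, including $\hat f$, satisfies
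$$\Delta_\nu(f,f^*)\le\frac{5\Gamma}n,\qquad\text{and hence}\qquad\Delta_\nu(f,\hat f)\le\frac{20\Gamma}n. \tag{3}$$

The next lemma converts model error into error in returns. It rests on the approximate subadditivity of squared Hellinger distance [17] and is proved in Appendix D.

**Lemma 2.** *Let $f,g$ be models, let $\pi$ be a policy, and put $\Delta=\Delta_{\mu_f^\pi}(f,g)$. For every $\theta\in\Theta$ and every function $X$ of the trajectory with values in $[0,b]$,*
$$|J_f(\pi;\theta)-J_g(\pi;\theta)|\le\varepsilon_0+\frac{20H\Delta}{\varepsilon_0},\qquad \mathbb E_g^\pi X\le2\,\mathbb E_f^\pi X+40bH\Delta. \tag{4}$$

A policy is therefore reliable if $\Delta_q(f^*,\hat f)$ is small for its simulated input distribution $q$. We can sample inputs from $q$, but we cannot observe their true outcomes, so we invent them. A **counterfactual fit for $q$** is the following procedure.

1. Draw $x_1,\dots,x_m$ independently from $q$.
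2. For each $x_j$, choose a uniformly random entry of the menu and draw $w$ outcomes from it. Call the resulting $mw$ pairs $\mathcal D'$.
3. Return $\mathsf{Fit}(\mathcal D\cup\mathcal D')$.

**Proposition 1.** *Suppose that $w\le n$ and that (2) holds for $\mathcal D$. Let $q$ satisfy $\Delta_q(f^*,\hat f)>\zeta$. Conditionally on $\mathcal D$, $\hat f$ and $q$, with probability at least $\frac13(\zeta/2M)^m$, a counterfactual fit returns a plausible $f$ with*
$$\Delta_q(f,\hat f)\ge\frac\rho8\,\Delta_q(f^*,\hat f). \tag{5}$$

The proof is in Appendix E. The left side of (5) can be estimated by simulation. After enough repetitions, the largest observed disagreement therefore bounds the unobservable error on the right.

## 4 Algorithm design

The algorithm alternates among three steps and adds one model to the ensemble in each round. Set
$$\bar U=\frac{16}\rho,\qquad b=1+\frac{20H\bar U}{\varepsilon_0},\qquad \lambda=\frac{\varepsilon_0}{b^2},\qquad \xi=\frac{\varepsilon_0^2}{2b^2},$$
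$$R=\Big\lceil\frac{2b^2H\log A}{\varepsilon_0^2}\Big\rceil,\qquad K=\Big\lceil3\Big(\frac{2M}\zeta\Big)^m\log\frac{8R}\delta\Big\rceil.$$

**Policy Step.** We plan in $\hat f$ for the accumulated reward minus the accumulated penalty. Entropy regularization makes consecutive policies close, so the number of rounds does not depend on the number of states.

**Reward Step.** We compute the difference between demonstrated and simulated features. This is the gradient of the surrogate likelihood in [1]. We add the reward in $\Theta$ that is best aligned with it.

**Penalty Step.** We run $K$ counterfactual fits and keep the plausible one that disagrees most with $\hat f$ along the current policy.

> **Algorithm 1: Offline IRL with a counterfactual ensemble**
>
> Compute $\hat f=\mathsf{Fit}(\mathcal D)$. For $k=1,\dots,R$:
>
> 1. Set $\pi_k=\mathsf{Plan}(\hat f,\lambda\sum_{j<k}c_j,\xi)$ and $q_k=\mu_{\hat f}^{\pi_k}$.
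> 2. Let $g_k$ be the mean of $\Phi$ over the demonstrations minus its mean over $\lceil5000\,\varepsilon^{-2}\log(4R/\delta)\rceil$ rollouts of $\pi_k$ in $\hat f$. Choose $\theta_k\in\arg\max_{\theta\in\Theta}\theta^\top g_k$.
> 3. Run $K$ counterfactual fits for $q_k$. The candidates are $\hat f$ and the plausible results.
> 4. Estimate $\Delta_{q_k}(f,\hat f)$ for each candidate $f$ from $\lceil512(\rho\zeta)^{-2}\log(16R(K+1)/\delta)\rceil$ fresh inputs drawn from $q_k$. Let $f_k$ have the largest estimate.
> 5. Set $U_k(x)=\bar U\,h^2(f_k(x),\hat f(x))$ and $c_k(s,a)=r(s,a;\theta_k)-\frac{20}{\varepsilon_0}U_k(\psi(s,a))$.
>
> Return the policy $\hat\pi$ that draws $k$ uniformly and follows $\pi_k$ for the episode.

The penalty given to the planner is a multiple of the ensemble's mean squared disagreement with $\hat f$. The algorithm does not need to know $C$.

## 5 Convergence analysis

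The penalty $U_k$ need not bound the model error at any particular point. It is valid only on average under $\pi_k$, and it is computed after $\pi_k$ has been chosen. The following regret bound lets us use such a penalty. Write $G_k=\sum_tc_k(s_t,a_t)$.

**Lemma 3.** *For any rewards $c_k$ with $|G_k|\le b$, the policies of step 1 satisfy, for every policy $\pi$,*
$$\frac1R\sum_{k=1}^R\big(\mathbb E_{\hat f}^\pi G_k-\mathbb E_{\hat f}^{\pi_k}G_k\big)\le2\varepsilon_0.$$

The proof is in Appendix F. The next lemma, proved in Appendix G, states what is required of a penalty, however it is constructed.

**Lemma 4.** *Run Algorithm 1 with any model $\hat f$, any $\bar U\ge1$, and any penalties $U_k:\mathcal X\to[0,\bar U]$ such that*
$$\Delta_{q_k}(f^*,\hat f)\le\mathbb E_{q_k}U_k+\zeta,\qquad \mathbb E_\nu U_k\le\kappa. \tag{6}$$
*Suppose that every empirical feature mean is within $\varepsilon_0/4$ of its expectation, or that $\Theta$ is a single point. Under Assumption 1,*
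$$\mathrm{Gap}(\hat\pi)\le6\varepsilon_0+\frac{20HC}{\varepsilon_0}\Big(2\kappa+41H\bar U\,\Delta_\nu(f^*,\hat f)\Big).$$

Combining these results gives the upper bound, whose proof is in Appendix H.

**Theorem 1 (Performance Guarantee).** *Suppose that Assumptions 1 and 2 hold and that*
$$n\ge4\cdot10^6\,\frac{CH^2\Gamma}{\varepsilon^2}\,e^{(d+1)/m},\qquad N\ge\frac{5000}{\varepsilon^2}\log\frac4\delta. \tag{7}$$
*Then Algorithm 1 satisfies $\mathrm{Gap}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$. It makes $R$ calls to $\mathsf{Plan}$ and $RK+1$ calls to $\mathsf{Fit}$, where*
$$R=O\Big(\frac{H^3\log A}{\varepsilon^4}\,e^{2(d+1)/m}\Big),\qquad K=O\Big(\Big(\frac{1960HM}{\varepsilon^2}\Big)^m\log\frac R\delta\Big).$$
*The number of rollouts and model evaluations is polynomial in $n,R,K$. In offline RL, the guarantee holds simultaneously against all policies $\pi$ with $\mu_{f^*}^\pi\le C\nu$.*

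For a finite class and $m\ge d+1$, the sample size in (7) has the order obtained in [5]. Smaller $m$ uses more data and less computation. Let $\ell$ be an upper bound on $\log(2HM/\varepsilon)$. Up to polynomial factors, the algorithm uses $e^{O(d/m)}$ samples and $e^{O(d/m+m\ell)}$ fits. When $\ell\le d$, the choice $m=\lceil\sqrt{d/\ell}\rceil$ makes both $\exp(O(\sqrt{d\ell}))$.

As an example, consider the *logistic class*. It has binary outcomes and $f_\omega(1|x)=1/(1+e^{-\omega^\top x})$, where $x,\omega\in\mathbb R^D$, $\|x\|\le1$, $\|\omega\|\le B$ and $B\ge1$. Here $\mathsf{Fit}$ is a convex program.

**Corollary 1.** *For the logistic class, (1) can be achieved with $(DBHCA/(\varepsilon\delta))^{O(\sqrt D)}$ samples, planner calls, rollouts and additional time.*

## 6 Lower bounds

In this section, we address three questions:

1. Can likelihood fits be used more efficiently?
2. Can an entirely different algorithm do better?
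3. Which model classes admit polynomial time?

For the first question, we allow unlimited computation, but the algorithm learns about $\mathcal F$ only through $\mathsf{Fit}$. It may fit arbitrary real or invented data, and it receives the full table of an exact minimizer. We also count the calls made by its output policy during one episode.

**Theorem 2 (Oracle Lower Bound).** *Let $H\ge3$, $Y\ge2$ and $m=\lfloor d/\log(100nHY)\rfloor\ge1$. Consider deterministic classes with $Y$ outcomes and $\log|\mathcal F|\le d$, two actions, a known reward, an optimal expert and $C=1$. Suppose that an algorithm sees $n$ complete expert trajectories and achieves (1) with $\varepsilon=\delta=1/10$ on all such instances, for every exact implementation of $\mathsf{Fit}$. Then its worst-case number of calls to $\mathsf{Fit}$ exceeds*
$$\tfrac1{100}\big((H-1)(Y-1)\big)^m.$$

The proof is in Appendix I, together with that of the following consequence.

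**Corollary 2 (Optimal Trade-off).** *Fix $\varepsilon=\delta=1/10$, $A=2$ and $C=1$, and put $\ell=\log(HY)$ with $H\ge3$ and $Y\ge2$. Let $K^*(n)$ be the fewest calls to $\mathsf{Fit}$ that suffice, given $n$ transitions and $n$ demonstrations, for all deterministic classes with $Y$ outcomes and $\log|\mathcal F|\le d$, where $d\ge1$. There is an absolute constant $c$ such that*
$$\log K^*(n)=\Theta\Big(\frac{d\ell}{\log n}\Big)\qquad\text{for }(dHY)^c\le n\le e^{\sqrt{d\ell}}.$$
*Whenever this range is nonempty, $\min_n\,[n+K^*(n)]=\exp(\Theta(\sqrt{d\ell}))$.*

The dependence on the menu is also necessary. With $Y=\lfloor e^{d/2}\rfloor$ and $H=3$, Theorem 2 requires $e^{\Omega(d)}$ samples or fits.

For the second question, we use Learning With Errors [14]. Let $p$ be a prime in $[k^3,2k^3]$, and let $z\in\mathbb Z_p^k$ be a uniformly random secret. A sample is $(u,\langle u,z\rangle+e\bmod p)$, where $u$ is uniform and $e$ is a rounded centered Gaussian with standard deviation $k$. The problem $\mathrm{LWE}_k$ is to distinguish a stream of such samples from a uniform stream. The best known algorithms take time $2^{\Theta(k)}$ [15]. The *exponential LWE assumption* states that time $2^{\Omega(k)}$ is necessary.

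**Theorem 3 (Computational Lower Bound).** *For every large $k$, there is a family of worlds driven by the logistic class, with $D=\binom{k+3}2$, $A=2$ and $B,H,C\le k^{O(1)}$, that has the following properties.*

*(a) The reward is known, the expert is optimal, and the transition data are complete trajectories of the uniformly random policy.*

*(b) Planning takes polynomial time and polynomially many reward evaluations per episode. With online access, a near-optimal policy can be learned in polynomial time.*

*(c) Suppose that an offline algorithm achieves (1) on this family with $\varepsilon=\delta=1/10$ in time $T\le2^k$, including one episode of its output policy. Then $\mathrm{LWE}_k$ can be solved with advantage $1/5-o(1)$ in time $Tk^{O(1)}$.*

The proof is in Appendix J. By Theorem 1 with $m\ge d+1$, polynomially many samples suffice for this family. Nevertheless, ordinary LWE hardness rules out polynomial time. Under the exponential assumption, the time complexity lies between $2^{\Omega(\sqrt D)}$ and the $2^{O(\sqrt D\log D)}$ given by Corollary 1 and part (b). Neither of these two bounds involves an oracle.

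For the third question, consider binary outcomes and identify $f(x)$ with $f(1|x)$. Following [12], a *selective learner* receives labeled samples from an arbitrary $\nu$ and unlabeled samples from an arbitrary $q$. With probability $1-\delta$, it outputs a predictor $u:\mathcal X\to[0,1]\cup\{\perp\}$, where $\perp$ means abstention, such that
$$\mathbb P_\nu(u=\perp)\le\varepsilon,\qquad \mathbb E_q\big[\mathbf 1\{u\ne\perp\}\,|u-f^*|\big]\le\varepsilon.$$
Below, "polynomial" refers to the size parameters of the class and to $H,A,C,1/\varepsilon,1/\delta$. Running time includes evaluation of the output.

**Theorem 4 (Characterization).** *If $\mathcal F$ has a polynomial-time selective learner, then offline IRL and offline RL under Assumption 1 can be solved with polynomial data, time and planner calls. Conversely, if offline RL is solvable in polynomial time for all worlds driven by $\mathcal F$ with $H=C=3$, then $\mathcal F$ has a polynomial-time selective learner.*

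The proof is in Appendix K.

## 7 Conclusion

We have determined the cost of turning likelihood training into a guarantee under partial coverage. Disagreement penalties work for general world models if the ensemble is trained on invented transitions. The resulting trade-off between samples and fits is optimal, and it is superpolynomial. Under lattice assumptions, the barrier already appears for one logistic unit, where offline learning is harder than online learning. A natural next question is which restrictions on the data distribution remove it for neural world models.

# Appendix

## Limitations

The upper bound assumes a correctly specified model class and a planner. It controls the return of a mixture policy and does not identify the expert's reward. Algorithm 1 is meant to locate the complexity of the problem, and we report no experiments. Theorem 2 is unconditional but concerns access through likelihood maximization. Theorem 3 concerns all algorithms, but its hardness conclusion depends on LWE. Both are worst-case results.

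## A Related work

**Offline RL and IRL.** The closest statistical result is that of Uehara and Sun [5], whose frequentist guarantee requires optimization over a likelihood confidence set. Their posterior-sampling variant has a Bayesian guarantee. For low-rank MDPs, likelihood maximization does suffice under conditions on the logging policy [8]. Theorem 2 shows that this cannot extend to general classes. Recent work sharpens the statistical theory of partial coverage [25] and of IRL [26]. Our outer loop combines the game formulation of apprenticeship learning [18] with the no-regret policy player and pessimistic critic of [19].

**Learning with abstention.** Selective learning under arbitrary covariate shift was introduced in [12]. Kalai and Kanade [13] proved that its Boolean version is equivalent to reliable learning and gave evidence that it is harder than ordinary learning. Theorem 4 connects the probabilistic version to sequential decisions. Training on artificially labeled test inputs to create disagreement also appears in [21].

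**Intersections of halfspaces.** The algorithms of [9, 10] obtain square-root exponents by guessing a small number of examples and finding a consistent halfspace with a small advantage. Proposition 1 uses that idea. It replaces halfspace geometry with the counting argument behind Occam's razor [20], applied to an error-weighted distribution, and so covers arbitrary conditional densities. Expressing lattice decryption through quadratic thresholds is due to [11].

**Computational separations.** Golowich, Moitra and Rohatgi [22] separated exploration from prediction, and Rohatgi and Foster [23] identified minimal oracles for exploration. Our results address the corresponding questions for conservatism. The oracle model of Theorem 2 is in the spirit of [24].

## B Auxiliary lemmas

**Lemma 5.** *Fix a model and a bounded reward $c$. Let $\Psi(c)$ be the optimal value of the objective of $\mathsf{Plan}$. There is a policy $\pi_c$ such that the objective of every policy $\pi$ equals $\Psi(c)-\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_c})$.*

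*Proof.* Set $V_{H+1}=0$ and
$$Q_t(s,a)=c(s,a)+\mathbb E[V_{t+1}(s')|s,a],\qquad V_t(s)=\log\sum_ae^{Q_t(s,a)}.$$
Let $\pi_c(a|s,t)=e^{Q_t(s,a)-V_t(s)}$. Telescoping gives
$$\mathbb E^\pi\sum_t\big[c(s_t,a_t)-\log\pi_c(a_t|s_t,t)\big]=\mathbb E V_1(s_1).$$
Subtracting $\mathbb E^\pi\sum_t\log(\pi/\pi_c)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_c})$ proves the claim, with $\Psi(c)=\mathbb EV_1(s_1)$. ∎

**Lemma 6.** *Let $\delta'\le1/4$. The mean of $N\ge5000\,\varepsilon^{-2}\log(1/\delta')$ i.i.d. vectors in the unit ball is within $\varepsilon_0/4$ of its expectation with probability at least $1-\delta'$.*

*Proof.* The expected norm of the error is at most $N^{-1/2}$. Changing one vector changes that norm by at most $2/N$. By McDiarmid's inequality, with probability at least $1-\delta'$ the error is at most $(1+\sqrt{2\log(1/\delta')})/\sqrt N\le\varepsilon/28$. ∎

## C Proof of Lemma 1

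Write $L=L_{\mathcal D'}$ and $d'=\mathsf d(1/(mn))$. For each $g$ in the $1/(mn)$-cover, independence gives
$$\mathbb E\,e^{-(L(g)-L(f^*))/2}=\prod_i\big(1-\Delta_{\nu_i}(g,f^*)\big)\le e^{-\sum_i\Delta_{\nu_i}(g,f^*)}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/8$ every such $g$ satisfies
$$L(g)-L(f^*)\ge2\sum_i\Delta_{\nu_i}(g,f^*)-2d'-2\log(8/\delta).$$
If $g$ covers $f$, then $L(f)\ge L(g)-1$. The triangle inequality also gives
$$\sum_i\Delta_{\nu_i}(f,f^*)\le2\sum_i\Delta_{\nu_i}(g,f^*)+2.$$
Combining these bounds proves (2). For (3), a plausible $f$ has $L_{\mathcal D}(f)-L_{\mathcal D}(f^*)\le3\Gamma+1$, so $n\Delta_\nu(f,f^*)\le4\Gamma+1\le5\Gamma$. ∎

## D Proof of Lemma 2

Work under $\mathbb P_f^\pi$. Define
$$W_t=\prod_{i\le t}\sqrt{\frac{g(y_i|x_i)}{f(y_i|x_i)}},\qquad h_t=h(f(x_t),g(x_t)).$$
Given the history through $x_t$, the expectation of $W_t$ is $W_{t-1}(1-h_t^2)$. Moreover, $W_t^2$ is a supermartingale and $h^2(\mathbb P_f^\pi,\mathbb P_g^\pi)=1-\mathbb EW_H$.

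Let $\tau$ be the first $t$ with $W_t\ge2$, or $H$ if there is none. Then
$$v:=1-\mathbb EW_\tau=\mathbb E\sum_{t\le\tau}W_{t-1}h_t^2\le2H\Delta.$$
Since $\mathbb EW_\tau^2\le1$, we have $\mathbb E(W_\tau-1)^2\le2v$. Pathwise,
$$W_\tau-W_H\le W_\tau\mathbf 1\{W_\tau\ge2\}\le2(W_\tau-1)^2.$$
Hence $h^2(\mathbb P_f^\pi,\mathbb P_g^\pi)\le5v\le10H\Delta$.

Returns lie in $[-1,1]$, so their expectations differ by at most
$$2\,\mathrm{TV}(\mathbb P_f^\pi,\mathbb P_g^\pi)\le\sqrt{80H\Delta}\le\varepsilon_0+20H\Delta/\varepsilon_0.$$
For the second inequality in (4), let $P$ and $Q$ be the trajectory densities under $f$ and $g$. Multiply $Q\le2P+2(\sqrt Q-\sqrt P)^2$ by $X$ and integrate, using $\int(\sqrt Q-\sqrt P)^2\le20H\Delta$. ∎

## E Proof of Proposition 1

**Step 1: weight the inputs by their error.** Put $e(x)=h^2(f^*(x),\hat f(x))$ and $\Delta^*=\mathbb E_qe>\zeta$. Define
$$Z=\mathbb E_q\big[e\,\mathbf 1\{e\ge\zeta/2\}\big],\qquad q'(dx)=Z^{-1}e(x)\,\mathbf 1\{e(x)\ge\zeta/2\}\,q(dx).$$
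Then $Z\ge\Delta^*-\zeta/2\ge\Delta^*/2\ge\zeta/2$. Since $e\le1$, we also have $q\ge Zq'$.

**Step 2: count the sets on which a model can be right.** For each $g$ in the $\alpha$-cover, let
$$X_g=\{x:h(g(x),f^*(x))\le2\sqrt\alpha\}.$$
Call $(x_1,\dots,x_m)$ *informative* if every $X_g$ containing all $m$ points has $q'(X_g)\ge\rho$. Under $(q')^m$, a union bound shows that this fails with probability at most $e^d\rho^m=1/e$. Under $q^m$, the tuple is therefore informative with probability at least $(1-1/e)(\zeta/2)^m$.

**Step 3: guess the outcomes.** Fix an informative tuple. With probability at least $M^{-m}$, the menu entry chosen for each $x_j$ is within total variation $1/(8mw)$ of $f^*(x_j)$. In that case, the law of $\mathcal D'$ is within total variation $1/8$ of a dataset containing $w$ true outcomes at each $x_j$.

Because $mw\le mn$, Lemma 1 applies to that dataset, with each $\nu_i$ a point mass. Thus (2) holds for $\mathcal D'$ with conditional probability at least $3/4$. All these events occur together with probability at least
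$$\tfrac34(1-1/e)(\zeta/2M)^m\ge\tfrac13(\zeta/2M)^m.$$
Assume from now on that they do.

**Step 4: control the fitted model.** The output $f$ satisfies
$$\big[L_{\mathcal D}(f)-L_{\mathcal D}(f^*)\big]+\big[L_{\mathcal D'}(f)-L_{\mathcal D'}(f^*)\big]\le1.$$
By (2), each bracket is at least $-\Gamma$, so each is at most $\Gamma+1$. Inequality (2) also gives $L_{\mathcal D}(f^*)\le L_{\mathcal D}(\hat f)+\Gamma$. Hence $L_{\mathcal D}(f)\le L_{\mathcal D}(\hat f)+2\Gamma+1$, and $f$ is plausible.

Applying (2) to the second bracket gives
$$w\sum_jh^2(f(x_j),f^*(x_j))\le2\Gamma+1\le3\Gamma.$$
It follows that $h(f(x_j),f^*(x_j))\le\sqrt\alpha$ for every $j$.

**Step 5: pass from the $m$ points to $q$.** Let $g$ be a member of the $\alpha$-cover that covers $f$. Every $x_j$ lies in $X_g$, so $q'(X_g)\ge\rho$. On $X_g$,
$$h(f(x),f^*(x))\le3\sqrt\alpha=\tfrac12\sqrt{\zeta/2}.$$
If also $e(x)\ge\zeta/2$, the triangle inequality gives $h(f(x),\hat f(x))\ge\frac12\sqrt{e(x)}$. Therefore
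$$\Delta_q(f,\hat f)\ge\tfrac14Z\,q'(X_g)\ge\tfrac\rho8\Delta^*.\qquad∎$$

## F Proof of Lemma 3

All expectations are taken in $\hat f$. Put $\bar c_k=\lambda\sum_{j<k}c_j$, and let $\pi_k^\circ=\pi_{\bar c_k}$ be the policy of Lemma 5. Then
$$\begin{aligned}
\Psi(\bar c_{k+1})-\Psi(\bar c_k)&\overset{(i)}=\max_\pi\big[\lambda\mathbb E^\pi G_k-\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_k^\circ})\big]\\
&\overset{(ii)}\le\log\mathbb E^{\pi_k^\circ}e^{\lambda G_k}\\
&\overset{(iii)}\le\lambda\mathbb E^{\pi_k^\circ}G_k+\lambda^2b^2/2,
\end{aligned}$$
where (i) is Lemma 5, (ii) is the Gibbs variational inequality, and (iii) is Hoeffding's lemma.

Lemma 5 also gives $\mathrm{KL}(\mathbb P^{\pi_k}\|\mathbb P^{\pi_k^\circ})\le\xi$. By Pinsker's inequality, replacing $\pi_k^\circ$ with $\pi_k$ changes the expectation of $G_k$ by at most $b\sqrt{2\xi}$.

Finally, $\Psi(0)=H\log A$, and $\Psi(\bar c_{R+1})\ge\lambda\sum_k\mathbb E^\pi G_k$ for every $\pi$ because entropy is nonnegative. Summing over $k$ bounds the average regret by
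$$\frac{H\log A}{\lambda R}+\frac{\lambda b^2}2+b\sqrt{2\xi}\le2\varepsilon_0.\qquad∎$$

## G Proof of Lemma 4

Fix $\theta\in\Theta$, and put $v_k=\mathbb E_{f^*}^{\pi^{\rm E}}\Phi-\mathbb E_{\hat f}^{\pi_k}\Phi$. Since $\|g_k-v_k\|\le\varepsilon_0/2$, the choice of $\theta_k$ gives $\theta^\top v_k\le\theta_k^\top v_k+\varepsilon_0$. This is immediate when $\Theta$ is a single point. Lemma 2, applied along the rollouts in $\hat f$, and (6) give
$$\begin{aligned}
J_{f^*}(\pi^{\rm E};\theta)-J_{f^*}(\pi_k;\theta)&\le\theta^\top v_k+\varepsilon_0+\frac{20H}{\varepsilon_0}\big(\mathbb E_{q_k}U_k+\zeta\big)\\
&\le J_{f^*}(\pi^{\rm E};\theta_k)-\mathbb E_{\hat f}^{\pi_k}G_k+3\varepsilon_0.
\end{aligned} \tag{8}$$

Next, put $\hat\Delta=\Delta_\nu(f^*,\hat f)$. Apply both parts of Lemma 2 along the expert's true trajectories and use coverage:
$$J_{f^*}(\pi^{\rm E};\theta_k)\le J_{\hat f}(\pi^{\rm E};\theta_k)+\varepsilon_0+\frac{20HC\hat\Delta}{\varepsilon_0},$$
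$$\mathbb E_{\hat f}^{\pi^{\rm E}}\sum_tU_k(x_t)\le2HC\kappa+40H^2\bar UC\hat\Delta.$$
Since $H\bar U\ge1$, these imply
$$J_{f^*}(\pi^{\rm E};\theta_k)\le\mathbb E_{\hat f}^{\pi^{\rm E}}G_k+\varepsilon_0+\frac{20HC}{\varepsilon_0}\big(2\kappa+41H\bar U\hat\Delta\big).$$
Substitute this into (8) and average over $k$. As $|G_k|\le b$, Lemma 3 with $\pi=\pi^{\rm E}$ completes the proof. ∎

## H Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Condition (7) implies $w\le n$. Assume that (2) holds for $\mathcal D$, which fails with probability at most $\delta/8$. By (3), the second condition in (6) holds with $\kappa=20\bar U\Gamma/n$.

For the first condition, fix the history through the choice of $\pi_k$ and put $\Delta^*=\Delta_{q_k}(f^*,\hat f)$. If $\Delta^*\le\zeta$, there is nothing to prove.

Otherwise, by Proposition 1 and the choice of $K$, some candidate has disagreement at least $\rho\Delta^*/8$, except with probability $\delta/(8R)$. By Hoeffding's inequality, all estimates in step 4 are accurate to $\rho\zeta/32$, except with probability $\delta/(8R)$. On these events,
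$$\Delta_{q_k}(f_k,\hat f)\ge\frac{\rho\Delta^*}8-\frac{\rho\zeta}{16}\ge\frac{\rho\Delta^*}{16},$$
so $\mathbb E_{q_k}U_k\ge\Delta^*$.

By Lemma 6, all feature means are accurate except with probability $\delta/2$. The total failure probability is at most $7\delta/8$. Lemma 4 and (3) now give
$$\mathrm{Gap}(\hat\pi)\le6\varepsilon_0+\frac{78400\,CH^2\Gamma}{\varepsilon_0\rho n}\le7\varepsilon_0=\varepsilon,$$
where the last inequality is (7). The operation counts follow from the parameter definitions. In offline RL, none of the required events involves the expert, so the bound holds for all covered policies at once. ∎

**Corollary 1.** Put $P=DBHCA/(\varepsilon\delta)$. The function $\log f_\omega(y|x)$ is $1$-Lipschitz in $\omega$, so a Euclidean net gives $\mathsf d(\alpha)=D\log(1+2B/\alpha)$. Thus $d=O(D\log P)$.

Take $m=\lceil\sqrt D\rceil$ and $n=\lceil P^{c\sqrt D}\rceil$ for a sufficiently large constant $c$. Then $1/\rho=P^{O(\sqrt D)}$, while $\Gamma=O(cD^{3/2}\log P)$. Hence (7) holds, $M=8mw+1=P^{O(1)}$, and $R,K\le P^{O(\sqrt D)}$. Each fit is a convex program that can be solved to the required accuracy in time polynomial in its size. ∎

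## I Proofs of Theorem 2 and Corollary 2

**Construction.** An episode begins with a uniformly random context $z\in\{1,\dots,100n\}$ at position $1$ of a corridor. At each position $i<H$, the agent has two actions.

- *Stop* pays $1/2$ and leads to a terminal state.
- *Go* uses the input $(z,i)$. Outcome $0$ advances the agent to position $i+1$. Each of the other $Y-1$ outcomes is a crash and leads to the terminal state with no reward.

Position $H$ pays $1$. All other steps use the null input, whose outcome is $0$.

Draw $f^*$ at random. Independently, each context is *safe* with probability $1/2$, meaning that all its outcomes are $0$. Otherwise it has exactly one crash, whose position and outcome are uniform among the $V=(H-1)(Y-1)$ possibilities.

The expert traverses safe corridors and stops immediately in the others. It is optimal, and its return averages $3/4$ over the draw of $f^*$. We take $\nu=\mu_{f^*}^{\pi^{\rm E}}$, so $C=1$.

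Let $\mathcal F$ contain $f^*$ and all *decoys*, which are the deterministic models with nonzero outcomes at no more than $m$ corridor inputs. Then
$$|\mathcal F|\le(100nV+1)^m+1\le(100nHY)^m\le e^d.$$

**The oracle.** Every loss is zero or infinite. The oracle returns the first decoy with zero loss, if one exists. Otherwise it returns $f^*$ if that has zero loss, and the all-zero model if not. This is an exact minimizer.

The *blind oracle* follows the same rule but omits the test of $f^*$. The two oracles differ on a query only if it correctly specifies the crashes of more than $m$ contexts. Indeed, if $f^*$ fits a query containing at most $m$ distinct crashes, then keeping only those crashes gives a decoy that also fits.

**The oracles rarely differ.** Run the training and one test episode with the blind oracle, allowing at most $V^m/100$ calls. Condition on the set of safe contexts, the sampled contexts, the algorithm's randomness, and the crash of the test context if it has one. This determines all queries.

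The crashes of the remaining unsafe contexts are still independent and uniform. A query that separates the oracles must specify at least $m$ of them, all correctly, which has probability at most $V^{-m}$. The two runs therefore differ with probability at most $1/100$.

**The blind run fails.** With probability at least $99/100$, the test context is absent from the data. Its safety is then independent of the policy. Fix the policy's randomness. If it would traverse a crash-free corridor, its expected return is $1/2$. If it would stop somewhere, its return is at most $1/2$.

With the real oracle, the expected return is thus at most $0.52$, and the expected gap is at least $0.23$. However, the gap never exceeds $1$, so (1) with $\varepsilon=\delta=1/10$ implies an expected gap of at most $0.2$. This contradiction proves Theorem 2. ∎

**Corollary 2.** In the stated range,
$$\frac d{\log n}\ge\frac{\log n}\ell\ge c.$$
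For the upper bound, apply Theorem 1 with $M=Y$, $\Gamma=O(d)$ and $m=\lceil2(d+1)/\log n\rceil$. Then $1/\rho\le\sqrt n$, so (7) holds when $c$ is large. Moreover,
$$\log(RK+1)=O(\log n+m\ell)=O(d\ell/\log n).$$

For the lower bound, $2n$ expert trajectories supply both datasets. For large $c$ we have $\log(200nHY)\le2\log n$, and also $(H-1)(Y-1)\ge e^{\ell/3}$. Theorem 2 gives
$$\log K^*(n)\ge\Big\lfloor\frac d{2\log n}\Big\rfloor\frac\ell3-\log100=\Omega\Big(\frac{d\ell}{\log n}\Big).$$
The last claim follows by taking $n=\lfloor e^{\sqrt{d\ell}}\rfloor$ and noting that $K^*$ is nonincreasing. ∎

## J Proof of Theorem 3

Call a quantity *negligible* if it is $2^{-\Omega(k^2)}$. The family contains one world for each secret $z\in\mathbb Z_p^k$. We represent residues by integers in $\{0,\dots,p-1\}$.

**Contexts.** For $\chi\in\{0,1\}$, let $P_\chi$ be the law of
$$(u,v)=\big(u,\ \langle u,z\rangle+e+\chi\lfloor p/2\rfloor\bmod p\big),$$
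where the LWE noise is conditioned on $|e|\le k^2$. This conditioning has a negligible effect. Contexts drawn from $P_1$ are *safe* and those drawn from $P_0$ are *unsafe*. The two supports are disjoint.

**Dynamics.** Use the corridor and rewards of Appendix I, with outcome $1$ meaning a crash and with $H-1=k^2+kp+2$. At the first $k^2$ positions, going always advances the agent and uses the null input $x=0$. Index the other $kp+2$ positions by $j=-kp,\dots,1$. At position $j$, let the logit of a crash be
$$\frac{p^2}{16}-\big(v-jp-\langle u,z\rangle\big)^2, \tag{9}$$
computed over the integers.

Expression (9) is a quadratic polynomial in the $k+1$ variables $(u,v-jp)$. It is therefore linear in their $D=\binom{k+3}2$ monomials of degree at most two. These monomials do not involve $z$, and both they and the coefficients are bounded by $k^{O(1)}$. After rescaling, the model belongs to the logistic class with $B=k^{O(1)}$.

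The integer $v-\langle u,z\rangle$ lies in $[-k(p-1)^2,p-1]$, so its nearest multiple of $p$ is one of the listed $jp$. For an unsafe context, one $j$ has $|v-jp-\langle u,z\rangle|\le p/8$, and its logit is at least $3p^2/64$. For a safe context and large $k$, all these distances are at least $3p/8$, and all logits are at most $-5p^2/64$. Up to negligible probability, a full traversal therefore succeeds exactly when the context is safe.

**Initial distribution.** With probability $9/10$, start at position $1$ with a uniform $\chi$ and a context from $P_\chi$. Call this the *main entrance*. With probability $1/10$, start at a uniformly random position in $\{1,\dots,H\}$ with a safe context. Episodes that finish early remain in the terminal state.

**Part (a).** The expert stops on unsafe contexts and always goes on safe ones, which is optimal under this initial distribution. Let $\nu$ be the input distribution of the uniformly random policy. We check coverage on state-action pairs, which implies coverage on inputs.

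- For a safe context $(u,v)$, the expert visits a given position and action with probability at most $P_1(u,v)$. The random policy does so with probability at least $P_1(u,v)/(20H)$.
- For an unsafe context, the expert only stops at position $1$, and the ratio there is $2$.
- Each action in the terminal state has time-averaged mass at least $1/8$ under the random policy.

Thus $C=20H$ suffices.

**Part (b).** Only $O(H)$ states are reachable from a given initial state. Backward induction on these states implements the planner to any inverse-exponential tolerance.

With online access, collect data by always going. Every policy's input distribution is dominated by that of this policy, apart from the null input, on which all models agree. By (3) and Lemma 2, polynomially many such samples make the fitted model accurate for the returns of all policies. Planning in it then gives a near-optimal policy.

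**Part (c).** Given a stream of samples, we generate a context with any chosen $\chi$ by adding $\chi\lfloor p/2\rfloor$ to the last coordinate of a fresh sample. This simulates the initial distribution and, since we know $\chi$, the expert's actions. We simulate both demonstrations and random-policy trajectories as if no crash ever occurred.

If the stream is LWE, each simulated trajectory has negligible total variation error. Safe contexts almost never crash, the expert never advances in unsafe ones, and the random policy passes the first $k^2$ positions with probability $2^{-k^2}$. The algorithm reads at most $2^k$ samples, so the total error is $o(1)$.

Now draw a fresh main-entrance context with a uniform $\chi$, and run the output policy in the crash-free simulation. Set $\hat\chi=1$ if it reaches position $H$. Set $\hat\chi=0$ otherwise, including when the time budget is exceeded. Declare "LWE" if $\hat\chi=\chi$.

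If the stream is uniform, the context is independent of $\chi$, and we declare "LWE" with probability exactly $1/2$.

If the stream is LWE, let $a_\chi$ be the probability that the output policy gives $\hat\chi=1$ on a context from $P_\chi$. Up to negligible terms, its true return from the main entrance is at most $(1+a_1)/2$ on safe contexts and $(1-a_0)/2$ on unsafe ones. The expert obtains $3/4$ from the main entrance and $1$ from the other starts. Hence
$$\mathrm{Gap}\ge\frac9{40}(1-a_1+a_0)-o(1).$$
When $\mathrm{Gap}\le1/10$, we get $a_1-a_0\ge5/9-o(1)$, so $\hat\chi=\chi$ with probability at least $7/9-o(1)$. This event has probability at least $9/10$. We therefore declare "LWE" with probability at least $7/10-o(1)$, and the advantage is at least $1/5-o(1)$. ∎

## K Proof of Theorem 4

**From selective learning to offline IRL and RL.** Put $\varepsilon_1=\varepsilon_0^2/(2000H^2C)$ and $\bar U=1$, so that $R$ is polynomial. Each call to the selective learner uses fresh data, accuracy $\varepsilon_1$, and failure probability $\delta/(2R+2)$.

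First call it with test distribution $\nu$, and replace $\perp$ by $0$ to obtain $\hat f$. Then
$$\Delta_\nu(f^*,\hat f)\le\mathbb E_\nu|f^*-\hat f|\le2\varepsilon_1.$$
In round $k$, call it with test distribution $(q_k+\nu)/2$ to obtain $u_k$. Set $U_k=1$ where $u_k=\perp$, and $U_k=|u_k-\hat f|$ elsewhere. The triangle inequality gives
$$\mathbb E_\nu U_k\le5\varepsilon_1,\qquad \Delta_{q_k}(f^*,\hat f)\le\mathbb E_{q_k}|f^*-\hat f|\le\mathbb E_{q_k}U_k+2\varepsilon_1.$$
Since $2\varepsilon_1\le\zeta$, Lemmas 4 and 6 show that, with probability at least $1-\delta$,
$$\mathrm{Gap}\le6\varepsilon_0+\frac{1840H^2C\varepsilon_1}{\varepsilon_0}\le\varepsilon.$$

**From offline RL to selective learning.** Put $\gamma=(\varepsilon\delta)^2/48$. We build a three-step world whose initial state is $x\sim\eta=(1-\gamma)\nu+\gamma q$. The first action is either $\perp$ or a forecast $a$ from a grid of mesh at most $\gamma$ in $[0,1]$. Later actions have no effect, so planning is easy.

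Abstention pays zero and uses only null inputs. A forecast produces two independent outcomes $y_1,y_2$ at the input $x$. The third step uses the null input and pays
$$\tfrac12\big[\gamma-(y_1-a)(y_2-a)\big].$$
A policy with randomized first action $u(x)$ therefore has return $(\gamma-\mathcal L(u))/2$, where
$$\mathcal L(u)=\gamma\,\mathbb P_\eta(u=\perp)+\mathbb E_\eta\big[\mathbf 1\{u\ne\perp\}(u-f^*)^2\big].$$

Give the offline algorithm transitions whose inputs are drawn from $\nu$ with probability $2/3$ and are null otherwise. Consider the comparator that forecasts with probability $(1-\gamma)\frac{d\nu}{d\eta}(x)$, using the grid point nearest to $f^*(x)$. It is covered with $C=3$ and has $\mathcal L\le2\gamma^2$.

Run the algorithm with accuracy $\gamma^2/2$ and failure probability $\delta/2$. When it succeeds, its output has $\mathcal L(u)\le3\gamma^2$. Since $\eta\ge\nu/2$ and $\eta\ge\gamma q$,
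$$\mathbb P_\nu(u=\perp)\le6\gamma\le\frac{\varepsilon\delta}4,\qquad \mathbb E_q\big[\mathbf 1\{u\ne\perp\}|u-f^*|\big]\le\sqrt{3\gamma}=\frac{\varepsilon\delta}4.$$
Finally, draw the policy's random seed once and fix it. By Markov's inequality, the resulting deterministic predictor has both errors at most $\varepsilon$, except with a further probability $\delta/2$. ∎
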